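# Localized States at Complex Energies in the Hatano–Nelson Model on Strips and Bilayers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hatano–Nelson chain, localized states have real energies, and a gauge argument suggests the same rule on other lattices. We prove that the rule fails as soon as two chains are coupled. We treat strips of any fixed width, with independent real site energies whose common density is at most $C/(1+w^2)$. Away from the sets where a Lyapunov exponent equals the imaginary gauge field, all states are exponentially localized, whether or not their energy is real. For all but countably many fields we find the limiting fraction of localized states exactly.

Suppose the density has full support, as for Gaussian or Lorentzian disorder of any strength. Then at every field for which the limiting spectrum is not real, it fills a planar region that we identify, and a positive fraction of all states are both non-real and localized. For other densities such a fraction exists above a threshold field. These states survive as eigenfunctions of the infinite strip. They also occur in every dimension for two strongly coupled layers, if the field is large enough and the disorder is weak and has an everywhere positive density.

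## 1. Introduction

Hatano and Nelson [1] related the depinning of flux lines in a superconductor to a particle moving in a real random potential and an imaginary gauge field $h$. We study their Hamiltonian on $m$ coupled copies of $\mathbb Z^d$. It acts on $\psi:\mathbb Z^d\to\mathbb C^m$ by

$$
(H_h\psi)(x)=e^{h}\psi(x+e_1)+e^{-h}\psi(x-e_1)+\sum_{j=2}^d\big[\psi(x+e_j)+\psi(x-e_j)\big]+(B+\lambda w_x)\psi(x).\tag{1}
$$

Here $B$ is a real symmetric matrix whose nonzero off-diagonal entries connect all $m$ copies. Each $w_x$ is a diagonal matrix. Throughout, the site energies on these diagonals are real and independent, with a common density

$$P(w)\le C/(1+w^2).\tag{2}$$

The box, Gaussian and Lorentzian distributions qualify. We write $H_{h,N}$ for (1) on the cube $(-N/2,N/2]^d$ with periodic boundary conditions, and $G_N(z)=(H_{h,N}-z)^{-1}$. The case $d=1$ is a *strip*. It includes nearest-neighbour bars of any finite cross section, and for strips we set $\lambda=1$.

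The single chain, $d=m=1$, is well understood. Its complex eigenvalues approach the curve on which the Lyapunov exponent equals $h$ [3, 4], and the others form real "wings" [2, 5]. Feinberg and Zee [2], following [1], argued that a localized state must lie in a wing: one cuts the ring where the state is small, and gauges $h$ away on the open chain. They concluded that localization can be read off from the density of eigenvalues. The imaginary gauge transformation has also been used as a probe of localization beyond the single chain [1, 6]. For strips, Goldsheid and Sodin [5, Section 6] note that a full description is expected to involve all the Lyapunov exponents.

The gauge argument has a loophole. Removing the field replaces $\psi(n)$ by $e^{hn}\psi(n)$, so the argument covers only states that decay to the right faster than $e^{-hn}$. To see what else can happen, introduce the transfer matrices

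$$T_n(z)=\begin{pmatrix}z-B-w_n&-1\\1&0\end{pmatrix}\in Sp(2m,\mathbb C),$$

with Lyapunov exponents $\gamma_1(z)\ge\dots\ge\gamma_{2m}(z)$, where $\gamma_{2m+1-k}=-\gamma_k$. For $h>0$ the energy plane splits into the sets

$$\Omega_k=\{\gamma_{k+1}<h<\gamma_k\}\quad(0\le k\le m,\ \gamma_0=\infty),\qquad \Lambda_h=\bigcup_k\{\gamma_k=h\}.$$

At a typical $z\in\Omega_k$, a $k$-dimensional space of solutions decays to the left and a $(2m-k)$-dimensional space decays to the right. That the two spaces meet is one complex equation for $z$. For $k=0$ it has no solutions, and for $k=m$ it is the Hermitian eigenvalue equation. A single chain has no other case. On a strip there are intermediate values of $k$, and nothing then forces $z$ to be real.

To state the results, put

$$\Gamma_k=\gamma_1+\dots+\gamma_k,\qquad \nu_k=\tfrac1{2\pi}\Delta\Gamma_k .$$

We shall see that $\Gamma_k$ is continuous and subharmonic, so $\nu_k$ is a positive measure. Let $\beta_1\le\dots\le\beta_m$ be the eigenvalues of $B$, and set

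$$S=\operatorname{supp}P+\Big\{\tfrac{\beta_i+\beta_{i+1}}2:\ \beta_i<\beta_{i+1}\Big\},\qquad h_c=\inf_{\mathbb R}\gamma_m,\qquad h_*=\inf_S\gamma_m .$$

**Theorem 1.** *Let $d=1$, $m\ge2$ and $h>0$.*

*(a) Almost surely, the normalized eigenvalue counting measure of $H_{h,N}$ converges weakly to*

$$\mu_h=\tfrac1{2\pi}\Delta\Phi_h,\qquad \Phi_h=\frac1m\sum_{k=1}^m\max(\gamma_k,h).\tag{3}$$

*In particular $\mu_h=\nu_k/m$ on $\Omega_k$.*

*(b) If $h\le h_c$, then $\mu_h$ is the Hermitian density of states. If $h>h_*$, then $\mu_h(\Omega_{m-1}\setminus\mathbb R)>0$ and the support of $\mu_h$ has positive area.*

*(c) If $\operatorname{supp}P=\mathbb R$, then $h_*=h_c$. Off the real axis, the support of $\mu_h$ then coincides with the closure of $\{\gamma_m<h<\gamma_1\}$.*

Call an eigenvalue of the ring *$\kappa$-pinned* if it has an eigenvector with

$$\min_n\big(|\psi(n)|+|\psi(n+1)|\big)\le e^{-\kappa N}\max_n|\psi(n)|.$$

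This is the smallness that is needed in order to cut the ring.

**Theorem 2.** *Let $d=1$, $m\ge2$ and $h>0$.*

*(a) For every compact $K\subset\mathbb C\setminus\Lambda_h$ there are $c,C>0$ with the following property. Almost surely, for all large $N$, every right or left eigenvector of $H_{h,N}$ with eigenvalue in $K$ satisfies*

$$|\psi(y)|\le e^{-c|x-y|}\,|\psi(x)|\qquad\text{for }|x-y|\ge C\log N,\tag{4}$$

*where $x$ is a point at which $|\psi|$ is largest.*

*(b) Let $p_N(\kappa)$ be the fraction of eigenvalues that are $\kappa$-pinned. For all but countably many $h$, almost surely,*

$$\lim_{\kappa\downarrow0}\liminf_N p_N(\kappa)=\lim_{\kappa\downarrow0}\limsup_N p_N(\kappa)=\frac1m\sum_{k=1}^m\nu_k(\Omega_k).$$

*(c) Almost surely, on the infinite strip, every bounded solution of $H_h\psi=z\psi$ with $z\notin\Lambda_h$ decays exponentially. The closure of the set of these eigenvalues contains $\operatorname{supp}\mu_h\setminus\Lambda_h$.*

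For example, on a two-leg ladder with Gaussian disorder, the complex spectrum fills the region $\gamma_2<h<\gamma_1$, and the states with energy inside this region are localized. The phenomenon is not confined to one dimension.

**Theorem 3.** *Let $d\ge2$, $m=2$ and $B=\begin{pmatrix}0&t\\t&0\end{pmatrix}$. Assume $t\ge2d$, $h>0$, $\cosh h>d-1$, and $P>0$ everywhere. There are a closed disc $K\subset\mathbb C\setminus\mathbb R$ and $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$:*

*(a) the expected fraction of eigenvalues of $H_{h,N}$ in $K$ stays bounded away from zero as $N\to\infty$;*

*(b) almost surely, for large $N$, all the corresponding eigenvectors satisfy (4);*

*(c) almost surely, the infinite operator $H_h$ has an exponentially decaying eigenfunction with eigenvalue in $K$.*

Formula (3) is the expected extension of [4]. Molinari [7] obtained its finite-volume counterpart for the determinant averaged over a boundary phase. The new points are that the intermediate measures $\nu_k$ charge the non-real plane and that they count localized states. Planar spectra are familiar in chains that are already non-Hermitian at $h=0$ [2, 8], whereas in (1) the gauge field is the only source of non-Hermiticity.

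Several tools have known origins. The $\nu_k$ are analogues of the bifurcation measures of Deroin and Dujardin [9], and the Zariski density argument goes back to Goldsheid and Margulis [10]. The equal-modulus condition in Section 4 is the one from Toeplitz theory [11]. We also adapt the fractional moment method [12] and the two-box method [13] to non-normal operators.

## 2. The two impurity case

We begin with a case that can be solved by hand. Take the bilayer of Theorem 3, in any dimension $d\ge1$, and let $H^0$ be its Hamiltonian without disorder. Write $G^0=(H^0-z)^{-1}$. Place real impurities $v_1,v_2$ on the sites $0$ and $e_1$ of the first layer. Each zero of the $2\times2$ determinant

$$f_0(z,v)=\det\big(1+\operatorname{diag}(v)\,G^0(z)\big)$$

outside the spectrum of $H^0$ is an eigenvalue with an exponentially decaying eigenfunction.

The even and odd combinations of the layers see a single clean layer at the energies $z-t$ and $z+t$. By our assumptions on $t$ and $h$, we can choose a real $E$ with

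$$0<E-t<2\cosh h-2(d-1),\qquad E+t>2\cosh h+2(d-1).$$

Let $z$ be near $E$, and let $\tau$ be the shift $(\tau\psi)(x)=\psi(x+e_1)$. In the even sector, at each transverse momentum, the operator factors as

$$e^h\tau\,(1-r_1e^{-h}\tau^{-1})(1-r_2e^{-h}\tau^{-1}),\qquad |r_1|,|r_2|<e^h .$$

Its inverse is $e^{-h}\tau^{-1}$ plus higher powers of $\tau^{-1}$, so this sector propagates only one way.

In the odd sector the Neumann series converges. Let $\mathsf A$ be the adjacency operator of $\mathbb Z^d$, let $\zeta=z+t$, and put

$$a=(\zeta-\mathsf A)^{-1}(0,0)=\zeta^{-1}+O(\zeta^{-3}),\qquad b=(\zeta-\mathsf A)^{-1}(0,e_1)=\zeta^{-2}+O(\zeta^{-4}).$$

On the two impurity sites we obtain

$$G^0=\frac12\begin{pmatrix}-a&-e^{h}b\\ e^{-h}(1-b)&-a\end{pmatrix}.$$

At $z=E$ we have $\zeta>4d$, so $0<b<1$ and $a'<0$. The two couplings therefore have opposite signs, and the impurity levels attract each other. With $u_i=2/v_i$, the eigenvalue equation reads

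$$F(z):=(u_1-a)(u_2-a)+b(1-b)=0 .$$

The conditions $F(E)=F'(E)=0$ prescribe the product and the sum of the numbers $u_i-a(E)$. The product is negative, so there is a real solution with $u_1\ne u_2$. The function $F$ does not vanish identically, since its coefficient of $\zeta^{-2}$ at infinity is $2$.

Replacing $(u_1,u_2)$ by $(u_1+\epsilon,u_2-\epsilon)$ adds the real constant $\epsilon(u_2-u_1)-\epsilon^2$ to $F$. For small $\epsilon$ of a suitable sign, the multiple zero at $E$ splits off non-real zeros, and we may arrange $u_1u_2\ne0$. We have proved the following.

**Proposition 1.** *There are real $v_1,v_2$ for which $f_0(\cdot,v)$ has an isolated non-real zero outside the spectrum of $H^0$.*

## 3. Many impurities: products of transfer matrices

In Sections 3–5 we take $d=1$. Constants may depend on the model and on a compact set of energies, but not on the length of the sample. The main task is to exclude cancellations in products of transfer matrices.

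**Lemma 2.** *Let $p$ be a nonzero polynomial in $n$ site energies, of degree at most $D$ in each. Let $\|p\|$ be the largest modulus of its coefficients. For $s=1/(2D)$,*

$$\mathbb E|p|^{\pm s}\le C_D^{\,n}\|p\|^{\pm s}.$$

*Proof.* The upper sign follows from $\mathbb E|w|^{1/2}<\infty$. By (2),

$$\mathbb E|w-\zeta|^{-1/2}\le C(1+|\zeta|)^{-1/2}\qquad(\zeta\in\mathbb C).$$

In one variable, $p=p_0\prod(w-\zeta_i)$ has $\|p\|\le|p_0|\prod(1+|\zeta_i|)$, so Hölder's inequality gives the lower sign. In several variables, integrate one at a time, each time keeping the coefficient that contains the largest monomial. ∎

Let $\mathcal U=Sp(2m,\mathbb C)\cap U(2m)$.

**Lemma 3.** *There are $\ell$ and $s_0>0$ with the following property. Let $Z=T_\ell\cdots T_1$, and let $f$ be a polynomial of degree at most $2m$ in the matrix entries that does not vanish identically on $\mathcal U$. Then*

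$$\mathbb E|f(Z)|^{\pm s}\le C^s\Big(\max_{\mathcal U}|f|\Big)^{\pm s}\qquad(0<s\le s_0).$$

*Proof.* We first show that, for some $\ell$, the image of $w\mapsto Z$ is Zariski dense in $Sp(2m,\mathbb C)$. For this purpose we may take $w$ complex and $z=0$.

Let $T_0$ be the transfer matrix at $w=0$. Let $\mathcal N_0$ be the group of matrices $\begin{pmatrix}1&w\\0&1\end{pmatrix}$ with $w$ diagonal, and put $\mathcal N_j=T_0^j\mathcal N_0T_0^{-j}$. The image is $\mathcal N_0\cdots\mathcal N_{\ell-1}T_0^\ell$. The closures of the sets $\mathcal N_0\cdots\mathcal N_{\ell-1}$ are irreducible and increasing, so from some $\ell$ on they equal one set $\mathcal X$. Then $\mathcal X\mathcal N_j=\mathcal X$ for all $j\ge\ell$. It suffices to show that the Lie algebras of these $\mathcal N_j$ generate $\mathfrak{sp}(2m,\mathbb C)$.

Identify $\mathfrak{sp}$ with the symmetric square of $\mathbb C^{2m}$, with the Poisson bracket of the symplectic form $\omega$. The Lie algebra of $\mathcal N_j$ is spanned by the squares of the vectors $u_{i,j}=T_0^j(e_i,0)$, $1\le i\le m$. The vectors with $j\geq\ell$ span $\mathbb C^{2m}$, and

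$$\omega(u_{i,j},u_{i,j+1})=1,\qquad \omega(u_{i,j},u_{i',j+2})=-B_{ii'}.$$

Join two of them when their symplectic product is nonzero. By the assumption on $B$, the resulting graph is connected. Now

$$\{uv,v'^2\}=2\omega(v,v')\,uv'+2\omega(u,v')\,vv'.$$

Taking $u=v$ gives the products of neighbours, and induction along paths gives all products. This proves density.

The group $\mathcal U$ is also Zariski dense. Hence $\max_{\mathcal U}|f|$ and the coefficient norm of $w\mapsto f(Z)$ are two norms on the same finite-dimensional space of functions on $Sp(2m,\mathbb C)$, and they are equivalent. Changing $z$ translates $w$, which changes the coefficient norm by a locally bounded factor. Lemma 2 gives the claim for one exponent $s_0$, and Jensen's inequality gives it for smaller ones. ∎

We call $\ell$ consecutive cross sections a *buffer*. Put $f_k(X)=\log\|\wedge^kX\|$, with $f_0=0$.

Let $X,Y$ be positive multiples of symplectic matrices. Their singular value decompositions can be taken with unitary factors in $\mathcal U$. Writing $s_j$ for singular values, we get

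$$\max_{g\in\mathcal U}f_k(YgX)=f_k(Y)+f_k(X),\qquad \max_{g\in\mathcal U}|\det(1-gX)|=\prod_j\big(1+s_j(X)\big).$$

Apply Lemma 3 to the entries of $\wedge^k(YgX)$ and to $\det(1-gX)$. If the buffer $Z$ is independent of $(X,Y)$, then

$$f_k(YZX)=f_k(Y)+f_k(X)+\xi,\tag{5}$$

$$\log|\det(1-ZX)|=\max_{0\le k\le2m}f_k(X)+\xi,\tag{6}$$

where in each case $\mathbb E[e^{\pm s\xi}\mid X,Y]\le C^s$ for $s\le s_0$.

**Lemma 4.** *Put $F_n=f_k(T_n\cdots T_1)$. Then $|\mathbb EF_n-n\Gamma_k|\le C$. For every $\epsilon>0$ and all sufficiently small $s>0$,*

$$\mathbb E\,e^{\pm s(F_n-n\Gamma_k)}\le C_\epsilon\, e^{s\epsilon n}.$$

*Both bounds are locally uniform in $z$.*

*Proof.* Subadditivity gives $\mathbb EF_n\ge n\Gamma_k$. Cut a long product into blocks of length $b$ separated by buffers, and apply (5) at each buffer in turn. Taking expectations gives $(b+\ell)\Gamma_k\ge\mathbb EF_b-C$, which proves the first bound.

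With $J=\lfloor n/(b+\ell)\rfloor$, the same decomposition gives

$$\mathbb Ee^{\pm sF_n}\le C_b\big(C^s\,\mathbb Ee^{\pm sF_b}\big)^J.$$

For small $s$ we have $\log\mathbb Ee^{\pm sF_b}\le\pm s\,\mathbb EF_b+C_bs^2$. Choose $b$ large and then $s$ small. ∎

Each $\mathbb EF_n$ is continuous and subharmonic in $z$. By Lemma 4, so is $\Gamma_k$.

The next lemma lets us draw conclusions from a single rare configuration. A *word* $v$ is a finite sequence of real diagonal matrices, and $T_v$ is the corresponding product of transfer matrices.

**Lemma 5.** *Let $\sigma_k$ be finite signed measures of compact support in $\mathbb C$, and put*

$$\mathcal F(v)=\sum_k\int f_k(T_v(z))\,d\sigma_k(z).$$

*Suppose that $\mathcal F\ge0$ on all words and that $\sum_k\int\Gamma_k\,d\sigma_k=0$. Then $\mathcal F$ is bounded on the words with entries in $\operatorname{supp}P$.*

*Proof.* By Lemma 4, the mean of $\mathcal F$ on a random word is at most $C$, whatever its length. Fix a word $v$ with entries in the support. By continuity, a random block of the same length has $\mathcal F>\mathcal F(v)-1$ with positive probability.

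Form a random word from $J$ groups, each consisting of a buffer, such a block, and another buffer. Let $j_1$ be the first group whose block satisfies this inequality. It does not depend on the buffers. Condition on $j_1=j$ and on everything except the two buffers of group $j$.

By two applications of (5), the conditional mean of $\mathcal F$ is at least the sum of its values on the left part, the block and the right part, minus a constant $C'$ independent of $v$. Since $\mathcal F\ge0$,

$$C\ge\mathbb P(j_1\le J)\,\big(\mathcal F(v)-1-C'\big).$$

Let $J\to\infty$. ∎

## 4. The density of eigenvalues and the critical field

Put $\Psi_n=(\psi(n),e^{-h}\psi(n-1))$ and $M_n=e^{-h}T_n$. The equation $(H_h-z)\psi=\varphi$ becomes

$$\Psi_{n+1}=M_n\Psi_n+e^{-h}(\varphi(n),0).\tag{7}$$

Label the sites of the ring $1,\dots,N$. The determinant of the periodic system (7) can be computed by eliminating either $\Psi_2,\dots,\Psi_N$ or all the second components. This gives the duality formula [7]

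$$|\det(H_{h,N}-z)|=e^{mhN}\,|\det(1-M_N\cdots M_1)|.\tag{8}$$

*Proof of Theorem 1(a).* The argument also covers $h=0$. By (6), (8), Lemma 4 and the Borel–Cantelli lemma, for each $z$ we have, almost surely and in mean,

$$\frac1{mN}\log|\det(H_{h,N}-z)|\longrightarrow h+\frac1m\max_k(\Gamma_k-kh)=\Phi_h(z).$$

The functions on the left are subharmonic. By Hadamard's inequality and the law of large numbers, they are almost surely locally bounded above, uniformly in $N$. Convergence for almost every $z$ therefore implies convergence in $L^1_{\rm loc}$, and the Laplacians converge. No mass escapes, because the average of each function over $|z|=r$ is at least $\log r$, and this bound passes to the limit. ∎

The case $h=0$ shows that $\Gamma_m=m\Phi_0$ is harmonic off the real axis. Lemma 2, applied to the constant coefficient of the determinant, gives $\Gamma_m\ge m\log|z|-C$ for large $|z|$. Also $\Gamma_{m-1}\le(m-1)\mathbb E\log\|T_1\|$. Hence

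$$\gamma_m(z)\ge\log|z|-C\qquad\text{for large }|z|,\tag{9}$$

and $\Lambda_h$ is compact.

**Proposition 6.** *Let $1\le k<m$.*

*(a) For non-real $z$ we have $\gamma_k(z)>\gamma_{k+1}(z)$.*

*(b) If $w\in\operatorname{supp}P$ and $\beta_i<\beta_{i+m-k}$, then $\operatorname{supp}\nu_k$ contains the line $\operatorname{Re}z=w+\frac12(\beta_i+\beta_{i+m-k})$.*

Such an index $i$ exists for every $k$, because $B$ is not a scalar.

*Proof.* Define $\theta(\zeta)\ge0$ by $4\cosh\theta=|\zeta-2|+|\zeta+2|$. For fixed $\operatorname{Im}\zeta\ne0$, this function is even in $\operatorname{Re}\zeta$ and has positive derivative for $\operatorname{Re}\zeta>0$.

Consider a word that repeats one diagonal matrix $V$ a total of $n$ times, and let $E_1,\dots,E_m$ be the eigenvalues of $B+V$. On this word $f_k/n$ converges, locally boundedly in $z$, to

$$\Theta_k(z)=\text{the sum of the }k\text{ largest of the numbers }\theta(z-E_j).$$

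(a) Suppose $\gamma_k(z)=\gamma_{k+1}(z)$. Lemma 5 then applies to $2f_k-f_{k-1}-f_{k+1}=\log(s_k/s_{k+1})\ge0$, evaluated at $z$. Thus two of the numbers $|\operatorname{Re}z-E_j|$ coincide for every $V$ with entries in the support.

But the discriminant of $(B+V-\operatorname{Re}z)^2$ is a nonzero polynomial in $V$, as one sees by taking large, widely separated entries. It cannot vanish on a set of positive measure.

(b) Suppose $\Gamma_k$ is harmonic on a disc. Lemma 5 applies to $\int f_k\,\Delta\chi$ for every test function $\chi\ge0$ supported in the disc, because $f_k$ is subharmonic. Dividing by $n$ shows that $\Theta_k$ is harmonic there.

Take $V=w\cdot1$, and let $z$ be a non-real point of the stated line. The eigenvalues $\beta_i+w$ and $\beta_{i+m-k}+w$ lie on opposite sides of $\operatorname{Re}z$, at the same distance. At most $k-1$ eigenvalues are farther away, and at most $m-k-1$ are nearer. So $\Theta_k$ uses some, but not all, of the tied eigenvalues.

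To the right of the line it prefers those on the left, and conversely. Its horizontal derivative therefore jumps, and it is not harmonic near $z$. Since supports are closed, the whole line lies in $\operatorname{supp}\nu_k$. ∎

*Proof of Theorem 1(b).* The function $\gamma_m=\Gamma_m-\Gamma_{m-1}$ is superharmonic in each open half plane. By (9) and the minimum principle, $\gamma_m\ge h_c$ everywhere. So $\Phi_h=\Phi_0$ when $h\le h_c$.

If $h>h_*$, choose $E\in S$ with $\gamma_m(E)<h$. By (9) there is a first height $\eta>0$ at which $\gamma_m(E+i\eta)=h$. At that point $\gamma_{m-1}>h$, by Proposition 6(a). The points just below it therefore belong to $\Omega_{m-1}\setminus\mathbb R$.

By Proposition 6(b), the support of $\mu_h$ contains every $z\in\Omega_{m-1}$ with $\operatorname{Re}z\in S$. Since $P$ is a density, $S$ has positive length in every neighbourhood of $E$. Both claims follow. ∎

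*Proof of Theorem 1(c).* Now $S=\mathbb R$, and $\operatorname{supp}\nu_k=\mathbb C$ for $1\le k<m$. Any disc in $\{\gamma_m<h<\gamma_1\}$ is covered by the closed sets $\{m\Phi_h=\Gamma_k+(m-k)h\}$ with $1\le k<m$. One of them has an interior point in the disc, so $\mu_h$ charges the disc.

Conversely, take a disc that avoids both $\mathbb R$ and $\{\gamma_m<h<\gamma_1\}$. It is covered by the closed sets $\{\gamma_m\ge h\}$ and $\{\gamma_1\le h\}$. These are disjoint there by Proposition 6(a), so the disc lies in one of them. On it $\Phi_h$ equals $\Phi_0$ or $h$, and is harmonic. ∎

*Remark.* The set $\Lambda_h$ also carries mass, at least when $h>\min\gamma_1$. Let $U=\{\gamma_1<h\}$. We have $\gamma_2<\gamma_1$ everywhere: off the axis by Proposition 6, and on it because Zariski density in $Sp(2m,\mathbb R)$ implies distinct exponents [10]. Thus $m\Phi_h=\gamma_1+(h-\gamma_1)^++\text{const}$ near $\overline U$. The middle term is supported in $\overline U$, so $m\mu_h(\partial U)=\nu_1(\overline U)$. This is positive by the maximum principle.

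## 5. Localized and extended states on a strip

We say that an open set $\Omega$ has *property (L)* if, for each compact $K\subset\Omega$, there are $s\in(0,1)$ and $c,C>0$ such that

$$\mathbb E\|G_N(x,y;z)\|^s\le Ce^{-c|x-y|}\qquad(z\in K,\ N\text{ large}).\tag{L}$$

Here $|x-y|$ is the sup distance on the torus. The Appendix derives the consequences of (L) in any dimension.

**Proposition 7.** *On a strip, $\mathbb C\setminus\Lambda_h$ has property (L).*

*Proof.* We may assume $K\subset\Omega_k$. Put $X=M_n\cdots M_1$ and $Y=M_N\cdots M_{n+1}$, with $0\le n<N$. By (7), $G_N(n+1,0)$ is a block of $e^{-h}X(1-YX)^{-1}$.

For coordinate vectors $u,v$,

$$v^{\mathsf T}X(1-YX)^{-1}u=\frac{\det(1-YX)-\det\big(1-(Y+uv^{\mathsf T})X\big)}{\det(1-YX)}.$$

Expand both determinants in the numerator in traces of exterior powers. Since $\|\wedge^j(Y+uv^{\mathsf T})-\wedge^jY\|\le C\|\wedge^{j-1}Y\|$, the numerator is at most $C\sum_{j=1}^{2m}e^{f_j(X)+f_{j-1}(Y)}$.

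For the denominator, split a buffer off each end of the longer of the two products. If this is $Y$, write $Y=Z'Y'Z$, with the scalar factor included in $Y'$. Apply (6) to $Z'$ and (5) to $Z$, and use $f_k(Y)\le f_k(Y')+f_k(Z)+f_k(Z')$. This gives

$$\log|\det(1-YX)|\ge f_k(X)+f_k(Y)-\xi,$$

where $|\xi|$ has a bounded exponential moment. If $X$ is longer, use $\det(1-YX)=\det(1-XY)$. In either case,

$$\|G_N(n+1,0)\|\le Ce^{\xi}\sum_{j=1}^{2m}e^{f_j(X)-f_k(X)}\;e^{f_{j-1}(Y)-f_k(Y)}.$$

On $K$ the sequence $\Gamma_j-jh$ has a strict maximum at $j=k$, with a uniform gap. By Lemma 4 and Hölder's inequality, small moments of the first factor in the sum are $O(e^{-cn})$ unless $j=k$, when that factor is $1$. Likewise, small moments of the second are $O(e^{-c(N-n)})$ unless $j=k+1$, when it is $1$. No term is exceptional in both ways. Another use of Hölder's inequality gives the bound $Ce^{-c\min(n,N-n)}$. ∎

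*Proof of Theorem 2(a) and (c).* Lemma A.3 gives both decay statements. If a disc has positive $\mu_h$-mass, then by Theorem 1(a) it contains an eigenvalue of $H_{h,N}$ with probability tending to one. Lemma A.4, applied to a countable family of discs, gives the density statement. ∎

For part (b) we do cut the ring, but we then change the field only slightly.

*Proof of Theorem 2(b).* The claimed limit is $\mu_h(\mathbb C\setminus\Lambda_h)$, and part (a) gives the lower bound.

Discard the countably many $h$ for which some $\nu_k$ charges $\Lambda_h$, and fix $0<\kappa\le1$. We must show that the fraction of eigenvalues that are $\kappa$-pinned and within $\delta$ of $\Lambda_h$ tends to zero as $N\to\infty$ and then $\delta\to0$.

Cover $\Lambda_h$ by finitely many open discs $D$, each with a field $h'\in(h,h+\kappa/2)$ such that $\overline D\cap\Lambda_{h'}=\emptyset$. Let $z\in D$ be $\kappa$-pinned, with eigenvector $\psi$. Number the sites starting from the bond where $\psi$ is small, and normalize $e^{-(h'-h)n}\psi(n)$ to have maximum $1$. The resulting function $\tilde\psi$ satisfies

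$$\max|(H_{h',N}-z)\tilde\psi|\le Ce^{-\kappa N/2}.$$

Apply Lemmas A.1 and A.2(a) at the field $h'$, with $R=\lfloor\kappa N/5\rfloor$. Almost surely, for large $N$, every such $z$ lies within $e^{-cN}$ of each of the following:

- an eigenvalue $z'$ of $H_{h',N}$;
- an eigenvalue $\zeta$ of one of the $N$ small rings made from a segment $Q$ of length $2R+1$.

The map $z\mapsto z'$ has bounded multiplicity. Indeed, $\zeta$ depends only on the site energies in $Q$. Apply (6) and (8) with a buffer outside $Q$, and take a union bound over the at most $mN^2$ pairs $(Q,\zeta)$ with $\zeta$ near $D$. Almost surely, for large $N$,

$$|\det(H_{h,N}-\zeta)|\ge e^{-N}$$

for all these pairs. The same determinant is at most $e^{CN}$ on the unit disc about $\zeta$. By Jensen's formula, at most $C'$ eigenvalues of $H_{h,N}$ lie within $3e^{-cN}$ of $\zeta$. Hence at most $C'$ pinned eigenvalues, counted with multiplicity, share one $z'$.

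The constant $C'$ does not depend on $\delta$. By Theorem 1(a) at the field $h'$, the limiting contribution of $D$ is at most

$$C'\mu_{h'}(\overline D\cap\Lambda_h)\le C'\sum_k\nu_k(\Lambda_h)=0.\qquad∎$$

## 6. Bilayers in any dimension

We now add weak disorder to the example of Section 2 and prove Theorem 3. Let $z_0$ be the zero given by Proposition 1. Choose concentric open discs $D'\Subset D\Subset\Omega$ about $z_0$, with $\overline\Omega$ disjoint from $\mathbb R$ and from the spectrum of $H^0$. Put $K=\overline D$.

On $\overline\Omega$ the kernel of $G^0$ decays exponentially. Its periodization $G^0_N$ does too, and converges to it entrywise.

*Decay of the Green's function.* Let $V=\lambda w$ on any fixed set of sites, and $V=0$ elsewhere. On that set define $A=V^{-1}+G_N^0$. The Green's function of $H^0+V$ on the torus is

$$G=G^0_N-G_N^0A^{-1}G^0_N.$$

Cramer's rule expresses $A^{-1}$ as a sum over self-avoiding paths $p=p_0,\dots,p_n=q$:

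$$A^{-1}(p,q)=\sum(-1)^n\prod_{i=1}^nG^0_N(p_{i-1},p_i)\;\frac{\det A^{(p_0,\dots,p_n)}}{\det A},$$

where the superscript lists the deleted sites. The ratio of determinants telescopes into $\prod_{i=0}^n(V_{p_i}^{-1}-\zeta_i)^{-1}$, where $\zeta_i$ does not depend on $V_{p_0},\dots,V_{p_i}$.

By (2), $V_p^{-1}$ has density at most $C\lambda$, so $\mathbb E|V_p^{-1}-\zeta|^{-1/2}\le C\lambda^{1/2}$. Integrate over $V_{p_0},V_{p_1},\dots$ in this order and sum over paths. For small $\lambda$ we obtain

$$\mathbb E\,|G(p,q)-G^0_N(p,q)|^{1/2}\le C\lambda^{1/2}e^{-c|p-q|}\qquad(z\in\overline\Omega).\tag{10}$$

Thus $\Omega$ has property (L), and Lemma A.3 proves part (b).

*Existence of eigenvalues.* By Lemma A.4, parts (a) and (c) follow if $H_{h,N}$ has an eigenvalue in $D'$ with probability bounded below as $N\to\infty$.

Choose a small closed square $\mathcal V$ about the pair $(v_1,v_2)$ of Proposition 1. By Hurwitz's theorem, $f_0(\cdot,v)$ has a zero in $D'$ for every $v\in\mathcal V$. For the moment, sample the potentials $v$ at the two impurity sites uniformly from $\mathcal V$, and all the others from their true law.

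Let $G'$ be the Green's function with those two potentials set to zero, and put $f(z,v)=\det(1+\operatorname{diag}(v)G'(z))$. This is the ratio of the characteristic polynomials with and without the two impurities. So if $H_{h,N}$ has no eigenvalue in $D'$, then $1/f$ is holomorphic there.

The function $f$ is affine in each $v_i$ and has constant term $1$. Lemma 2 and (10) give

$$\mathbb E\int_{D'}|f|^{-1/2}\le C_1,\qquad \mathbb E\int_{D'}|f-f_0|^{1/4}\le C\lambda^{1/4}+o(1)\quad(N\to\infty),$$

with constants independent of $\lambda$ and $N$.

There is $\epsilon_0>0$ such that no $v\in\mathcal V$ and no holomorphic $\varphi$ on $D'$ satisfy both

$$\int_{D'}|\varphi|^{1/2}\le4C_1\qquad\text{and}\qquad\int_{D'}|1/\varphi-f_0(\cdot,v)|^{1/4}\le\epsilon_0 .$$

Otherwise the first bound would give a normal family. A limit would then satisfy $\varphi f_0(\cdot,v)=1$ on $D'$ for some $v\in\mathcal V$, which is impossible at a zero of $f_0$.

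By Markov's inequality, for small $\lambda$ and large $N$ there is therefore an eigenvalue in $D'$ with probability at least $1/2$.

Finally, return to the true law of $v$. Since $P>0$, its density exceeds some $\delta(\lambda)>0$ on three quarters of $\mathcal V$. The true probability is thus at least $\delta(\lambda)|\mathcal V|/4$. ∎

## 7. Conclusion

On a strip, the localization of a Hatano–Nelson state depends on whether the field falls in a gap of the Lyapunov spectrum at its energy. The lowest gap gives the familiar real wings. The intermediate gaps, which a single chain lacks, give localized states with complex energies. For disorder of full support, they appear as soon as the limiting spectrum leaves the real axis.

Our constants depend on the width, and we prove nothing about a single nearest-neighbour layer $\mathbb Z^d$ with $d\ge2$. Discrete distributions are excluded by (2). For densities without full support, we have not decided whether non-real localized states occur when $h_c<h\le h_*$.

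## Appendix: From Green's functions to eigenfunctions

Let $d\ge1$ and let $\Omega$ have property (L). Fix a compact $K\subset\Omega$ and a compact neighbourhood $K'\subset\Omega$ of it. Subharmonicity will replace the spectral theorem. If the disc of radius $r$ about $z$ lies in $K'$ and contains no eigenvalue, then

$$\|G_N(x,y;z)\|^s\le\frac1{\pi r^2}\int_{K'}\|G_N(x,y;\zeta)\|^s\,d^2\zeta.\tag{11}$$

The same holds for the whole matrix $G_N$, for which $\mathbb E\|G_N\|^s\le CN^{2d}$.

**Lemma A.1.** *For each $\kappa>0$ there is $c>0$ such that, for large $N$, the following holds outside an event of probability $e^{-cN}$. If $z\in K$, $\max|\psi|=1$ and $\max|(H_{h,N}-z)\psi|\le e^{-\kappa N}$, then $z$ is within $e^{-cN}$ of an eigenvalue.*

*Proof.* Unless $z$ is an eigenvalue, $\|G_N(z)\|\ge N^{-d}e^{\kappa N}$. By Markov's inequality, $\int_{K'}\|G_N\|^s\le e^{s\kappa N/2}$ outside an exponentially unlikely event. Now apply (11). ∎

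Let $Q$ be a cube of radius $R$ centred at $x$, in the lattice or in a larger torus. Close it into a torus of side $2R+1$, with Hamiltonian $H^Q$ and Green's function $G^Q$. For a small constant $c_0$ fixed below, call $Q$ *regular at $z$* if

$$\|G^Q(z)\|\le e^{R/2}\qquad\text{and}\qquad\|G^Q(x,u;z)\|\le e^{-c_0R}\ \text{ for all }u\in\partial Q .$$

The operators $H^Q$ and $H_h$ differ only by bounded hopping terms at $\partial Q$. Applying $G^Q$ to $(H^Q-z)\psi|_Q$ shows that, for large $R$ and regular $Q$,

$$\sup|\psi|\le1\ \text{ and }\ \max_Q|(H_h-z)\psi|\le e^{-R}\quad\Longrightarrow\quad|\psi(x)|\le e^{-c_0R/2}.\tag{12}$$

Call $x$ an *$R$-peak at $z$* if some $\psi$ satisfies the hypotheses of (12) and has $|\psi(x)|\ge1/2$. Its cube is then not regular. An $R$-peak is also a peak for every smaller radius.

**Lemma A.2.** *There are $c_0,c>0$ such that, for large $R$, each of the following holds outside an event of probability $e^{-cR}$.*

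*(a) A given cube $Q$ is regular at every $z\in K$ at distance at least $e^{-cR}$ from the spectrum of $H^Q$.*

*(b) Of two given disjoint cubes $Q,Q'$ of radius $R$, at least one is regular at each $z\in K$.*

*Proof.* Choose $0<c_1\le s/8$ so that $\mathbb E\sum_{u\in\partial Q}\|G^Q(x,u)\|^s\le e^{-4c_1R}$ on $K'$. Put $r=e^{-c_1R}$ and $c_0=c_1/3$. Outside an exponentially unlikely event,

$$\int_{K'}\sum_{u\in\partial Q}\|G^Q(x,u)\|^s\le r^3,\qquad\int_{K'}\|G^Q\|^s\le r^{-2}.$$

By (11), $Q$ is then regular at distance at least $r$ from its eigenvalues. This proves (a).

The $O(R^d)$ eigenvalues of $H^Q$ are independent of the site energies in $Q'$. Let $y$ be the centre of $Q'$. Outside another exponentially unlikely event, each such eigenvalue $\zeta\in K'$ satisfies

$$\|G^{Q'}(\zeta)\|\le r^{-1/4},\qquad\|G^{Q'}(y,u;\zeta)\|\le r\quad(u\in\partial Q').$$

For $|z-\zeta|\le r$, the Neumann series gives $\|G^{Q'}(z)-G^{Q'}(\zeta)\|\le2r^{1/2}$. So $Q'$ is regular at all the remaining $z$. ∎

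**Lemma A.3.** *Almost surely, (4) holds for large $N$ for all right and left eigenvectors with eigenvalue in $K$. Almost surely, every bounded solution of $H_h\psi=z\psi$ on the infinite lattice with $z\in K$ decays exponentially.*

*Proof.* Apply Lemma A.2(b) to the cubes of radius $\lfloor|x-y|/3\rfloor$ about $x$ and $y$, for all pairs with $|x-y|\ge C\log N$. For large $C$, the total failure probability is at most $N^{-2}$. A maximum point $x$ of an eigenvector is a peak, so the cube about $y$ is regular, and (12) gives (4). The transpose of $H_{h,N}$ has the law of its mirror image, which handles left eigenvectors.

On the infinite lattice, apply the Borel–Cantelli lemma in $y$ for each fixed $x$. Given a bounded solution, use a point $x$ with $|\psi(x)|\ge\frac12\sup|\psi|$. ∎

**Lemma A.4.** *Let $D'\Subset D\Subset\Omega$ be discs, and suppose*

$$\limsup_N\mathbb P(H_{h,N}\text{ has an eigenvalue in }D')>0.$$

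*Then the expected number of eigenvalues in $D$ is at least $cN^d$ for all large $N$. Almost surely, $H_h$ has an exponentially decaying eigenfunction with eigenvalue in $\overline D$.*

*Proof.* Take $K=\overline D$. By translation invariance, there are arbitrarily large $N_0$ for which the following has probability at least $cN_0^{-d}$: the matrix $H_{h,N_0}$ has an eigenvalue $z_0\in D'$ with an eigenvector $\psi_0$ that is largest at $x_0=0$.

Given $N\ge2N_0$, put $N_j=2^jN_0$ for $j<J$ and $N_J=N$, where $2N_{J-1}\le N\le4N_{J-1}$. We require three properties at all these sizes.

1. Eigenvectors on the torus $N_j$ with eigenvalue in $K$ and maximum $1$ are at most $e^{-5\kappa N_j}$ at distance $N_j/4$ or more from a maximum point. Lemma A.2(b) and (12) supply a suitable $\kappa>0$.
2. The conclusion of Lemma A.1 holds for this $\kappa$. Let $c'$ be its constant, fix $0<\epsilon\le\min(c'/2,1/100)$, and put $R_j=\lfloor\epsilon N_j\rfloor$.
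3. On the torus $N_{j+1}$, any two $R_j$-peaks at the same $z\in K$ are within $2R_j$ of each other. This again comes from Lemma A.2(b).

The total failure probability is exponentially small in $N_0$, uniformly in $N$. So for one large $N_0$, the initial event and all these properties hold with probability at least some $p>0$ independent of $N$.

On this event we construct eigenvalues $z_j$ of $H_{h,N_j}$, with eigenvectors $\psi_j$ of maximum $1$ attained at $x_j$, such that

$$|x_j|\le2R_0,\qquad|z_{j+1}-z_j|\le e^{-c'N_j}.$$

Suppose this has been done up to $j$, and extend $\psi_j$ by zero to the next torus. By property 1 it solves the equation there up to an error $e^{-\kappa N_{j+1}}$. Property 2 gives $z_{j+1}$, which lies in $D$ if $N_0$ is large. For every $i\le j$ we have $|z_{j+1}-z_i|\le e^{-R_i}$, so $x_i$ is an $R_i$-peak at $z_{j+1}$.

Let $x$ be any maximum point of any eigenvector for $z_{j+1}$. By property 3, $|x-x_j|\le2R_j$, so $|x|\le4R_j$. If $j\ge1$, the cube of radius $R_{j-1}$ about $x$ then lies well inside the torus $N_j$, and property 3 on that torus gives $|x|\le4R_{j-1}$. Descending in this way, we reach $|x-x_0|\le2R_0$. This completes the induction.

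Thus, with probability at least $p$, the matrix $H_{h,N}$ has an eigenvalue in $D$ whose eigenvectors have all their maxima within $2R_0$ of the origin. Summing over translations gives an expected number of eigenvalues of at least $pN^d/(4R_0+1)^d$.

By Fatou's lemma, the same event occurs for infinitely many $N$ with probability at least $p$. A pointwise subsequential limit of the eigenvectors is then a nonzero bounded solution with energy in $\overline D$. The existence of such a solution is a translation-invariant event, so it has probability one. By Lemma A.3 the solution decays exponentially. ∎
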